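# An Analysis of Many-Class Robustness without Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum, Sharma and Zhang studied an adversary that moves a feature vector arbitrarily far inside a random $k$-dimensional subspace of $\mathbb R^n$. They proved that a classifier that cannot abstain is defeated, on some class, with probability at least about $1/2$. We determine how far this can be strengthened as the number $K$ of classes grows. Some class always has robust accuracy at most $K^{-k}$. This order is attained whenever $n\ge 2k+1$, while for $n\le 2k$ at most one class can be protected at all. We also find the optimal order for classes of positive radius, both for the best placement of the classes and for prescribed placements along Lipschitz graphs of dimension greater than $k$. The natural way to build such classifiers is to fill space with pairwise skew $k$-flats, which Adams's theorem on vector fields forbids in most dimensions. We avoid this obstruction, at the cost of a constant factor, by using division algebras over the rationals.

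## 1 Introduction

Small changes to the input of a deep network can move its final-layer features a long way. Balcan et al. (2023) isolate this effect in the *random feature subspace* model, where the adversary receives a uniformly random $k$-dimensional subspace $S$ and may replace a feature vector $x$ by any point of $x+S$. They show that a nearest-neighbor rule that may abstain is robust on well-separated data. For classes collapsed to points, its error tends to zero with its distance threshold. Without abstention, their Theorem 3.1 gives a class on most of which the adversary succeeds with probability at least about $1/2$.

That bound depends neither on $k$ nor on the number of classes. So it leaves open whether giving up abstention costs a factor of two or nearly everything. In this work we find the cost, up to constant factors, as a function of the number of classes.

The question is one of packing. A class is safe against $S$ only if its decision region contains the whole flat $x+S$. A classifier must therefore give each class a bundle of flats, with no two bundles meeting anywhere in space. A short argument shows that some bundle has probability at most $K^{-k}$. Randomly chosen bundles fall well short of this: in dimension $2k+1$ the local lemma gives only $K^{-k(k+1)}$. Fibrations of Hopf type do better, but in that dimension they exist only for $k=1,3,7$. One might thus expect the true exponent to depend on topology. We show that it is $k$ in every dimension $n\ge 2k+1$.

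### 1.1 Our Contributions

Below, accuracy means the robust accuracy of the worst class, and implied constants do not depend on $K$.

- We prove that the robust accuracies $A_y$ of the classes obey the Kraft-type inequality $\sum_y A_y^{1/k}\le 1$. This raises the adversary's success probability from $1/2$ to $1-K^{-k}$ (Theorem 3.1).

- We show that accuracy $\Theta(K^{-k})$ is achievable for *any* disjoint classes lying in an affine subspace of codimension $2k$, with constants depending only on $k$ (Theorem 4.2). For such data the Kraft-type inequality describes all achievable tuples of accuracies, up to a factor exponential in the inverse Ackermann function of $K$ (Theorem 4.3).

- For classes that are balls of radius $\sigma$ inside the unit ball, and $n\ge2k+1$, the best placement has accuracy $\Theta\big(K^{-k}/(1+K\sigma^{n-k})\big)$ (Theorem 4.5). In particular, the best representation gains only a factor $\Theta(K)$ over features that are uniform on the ball and independent of the label.

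- For every arrangement of balls spread evenly along an $s$-dimensional Lipschitz graph, with $s>k$, the optimal accuracy is
$$\Theta\big(K^{-k-\max\{0,\;1-(n-k)/s\}}\big).$$
If the balls are disjoint, this order is compatible with any fixed positive natural error (Theorem 4.6).

- For arbitrarily placed point classes we obtain the exponent $k+k^2/(n-2k)$, which is close to $k$ when $n\gg k^2$ (Theorem 4.7). Against a one-sided adversary, which is the kind used in the original negative result, the optimum is exactly $K^{-k}$ for every placement (Theorem 4.8).

### 1.2 Related Work

*Perturbations in subspaces.* The closest work is Balcan et al. (2023). Our Theorem 3.1 refines their idea of comparing decision regions at a scale much larger than the data. We know of no published bound in their model that depends on the number of classes. Fawzi et al. (2016) and Dohmatob et al. (2022) study how large a perturbation in a subspace must be, under regularity assumptions on the decision boundary. We allow all Borel classifiers.

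*Robustness with many classes.* Fawzi et al. (2018) give isoperimetric limits on robustness that become stronger as classes are added. Dai et al. (2023) express the optimal multi-class robust loss on discrete data through a conflict hypergraph. Neither treats unbounded movement in a random subspace.

*Skew fibrations and subspace packings.* Two flats are skew if they share neither a point nor a direction. Using Adams (1962), Ovsienko and Tabachnikov (2013) proved that $\mathbb R^n$ has a continuous fibration by pairwise skew $k$-flats if and only if $k+1\le\varrho(n-k)$, where $\varrho$ is the Hurwitz–Radon function. For $k=25$, one of the values in the experiments of Balcan et al., this fails in every dimension up to their $n=512$. Finite packings of subspaces with a large smallest principal angle were studied numerically by Dhillon et al. (2008).

*Space-time codes.* Our algebraic tool comes from wireless communication, where division algebras supply matrix lattices with determinants bounded away from zero (Sethuraman et al., 2003; Elia et al., 2006). Vehkalahti and Luzzi (2021) treat real matrices. Passing from determinants to least singular values is standard in that area (Elia et al., 2006; Tavildar and Viswanath, 2006). We claim no novelty for Lemma A.1 or for the separation property in Theorem 4.1. The covering property in that theorem follows the classical compactness argument for unit groups of division algebras. Our contribution is to turn the two properties into classifiers, and to prove matching limits for all classifiers.

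## 2 Preliminaries and Threat Model

*Notation.* We write $n$ and $k$ for the dimensions called $n_2$ and $n_3$ by Balcan et al., with $1\le k<n$ and $K\ge2$. We use $|x|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$. For a matrix $M$, $\|M\|$ is the operator norm and $s_{\min}(M)=\min_{|u|=1}|Mu|$. The positive constants $c,C$ may change from line to line. They never depend on $K$, $\sigma$ or $\delta$.

### 2.1 The Threat Model

We work entirely in feature space. The data $\mathcal D$ consist of distributions $\mathcal D_1,\dots,\mathcal D_K$ on $\mathbb R^n$. A classifier is a partition of $\mathbb R^n$ into Borel regions $R_1,\dots,R_K$. For a uniformly random $k$-dimensional linear subspace $S$, put
$$a_y(x)=\Pr_S[x+S\subseteq R_y],\qquad a_y^*=\sup_{x\in\mathbb R^n}a_y(x),\qquad A_y=\mathbb E_{x\sim\mathcal D_y}\,a_y(x).$$
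The complement of the event $x+S\subseteq R_y$ is a projection of a Borel set, so these quantities are defined for the completed measures. The robust error on class $y$ is $1-A_y$. Let $\mathrm{OPT}(\mathcal D)$ be the supremum of $\min_y A_y$ over all classifiers.

We say that $\mathcal D$ is *ball data of radius* $\sigma\in[0,1]$ if each $\mathcal D_y$ is uniform on a ball $B(x_y,\sigma)\subseteq B(0,1)$. Radius zero means point masses.

We often split coordinates as $x=(w,v,t)\in\mathbb R^d\times\mathbb R^{n-k-d}\times\mathbb R^k$, where the middle factor may be absent. Almost surely $S=\{(Xt,Yt,t):t\in\mathbb R^k\}$ for some matrices $X$ and $Y$, and we call $X\in\mathbb R^{d\times k}$ the *slope* of $S$. Realizing $S$ as the span of Gaussian vectors gives $X=G_1G_2^{-1}$ for independent Gaussian matrices. So $X$ has the matrix Cauchy density, proportional to $\det(I+X^{\mathsf T}X)^{-(d+k)/2}$. Hence, with $c=c(d,k)$,
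$$\Pr\big[\|X-X_0\|<\rho\big]\ge c\rho^{dk}\qquad\text{for }\|X_0\|\le2,\ 0<\rho\le1.\tag{1}$$

### 2.2 Discussion and Examples

A non-constant linear classifier has robust accuracy zero, because each of its regions lies in a half-space. Other classifiers do better. Let $k=1$ and place $K$ points on an axis in $\mathbb R^3$. Divide the planes containing the axis into $K$ equal ranges of angles, and give each class one range. A random line through a class's point stays in that class's region with probability $1/K$.

For general $k$, the same idea needs $K$ balls of $k\times k$ slopes such that slopes from different balls have an invertible difference. For $k=2,4,8$ one can use a grid in the complex numbers, quaternions or octonions. This gives radius about $K^{-1/k}$, and so accuracy about $K^{-k}$ by (1). For $k=3$, every two-dimensional space of real $3\times3$ matrices contains a nonzero singular matrix. The corresponding construction is then confined to a line and gives only $K^{-9}$. Section 4 recovers $K^{-3}$.

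## 3 Negative Results for Many Classes

We first show that the classes compete for a fixed budget, whatever the data may be.

**Theorem 3.1.** *Every classifier satisfies*
$$\sum_{y=1}^K (a_y^*)^{1/k}\le1.$$
*In particular, there is a class on every example of which the adversary wins with probability at least $1-K^{-k}$. If $n\le2k$, then $a_y^*=0$ for all classes but at most one.*

*Proof.* Fix any points $x_1,\dots,x_K$ and any $\lambda>0$. Let $S$ be spanned by independent standard Gaussian vectors $g_1,\dots,g_k$. If $x_y+S\subseteq R_y$, then the $k$ independent points $x_y+\lambda g_i$ all lie in $R_y$. The laws of $x_y+\lambda g_1$ and $\lambda g_1$ are within total variation distance $|x_y|/\lambda$, so
$$a_y(x_y)^{1/k}\le\Pr[x_y+\lambda g_1\in R_y]\le\Pr[\lambda g_1\in R_y]+|x_y|/\lambda.$$
Sum over $y$, let $\lambda\to\infty$, and take the supremum over the points.

If $n\le2k$, two independent subspaces satisfy $S+S'=\mathbb R^n$ almost surely. Then $x+S$ meets $x'+S'$, so $a_y(x)a_z(x')=0$ whenever $y\ne z$. ∎

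Classes of positive radius also compete for the space near the data. We measure this by a quantity of the same form as the union bound in the positive results of Balcan et al. For $r\ge\sigma$, let $N_y(r)$ be the number of classes $z$ with $|x_z-x_y|\le r$, and put
$$m_y(r)=N_y(r)\,(\sigma/r)^{n-k}.$$

**Theorem 3.2.** *For ball data of radius $\sigma>0$, every $r\ge\sigma$ and every classifier,*
$$\Big(\prod_{y=1}^K m_y(r)A_y\Big)^{1/K}\le3^nK^{-k}.$$
*Consequently, ball data of any radius $\sigma\in[0,1]$ satisfy $\mathrm{OPT}(\mathcal D)\le C K^{-k}/(1+K\sigma^{n-k})$, with $C=C(n)$.*

*Proof.* Draw $x\sim\mathcal D_y$ and $S$. Then draw $u$ uniformly from the ball of radius $r$ in $S$, and put $x'=x+u$, so that $x'+S=x+S$.

A $k$-flat meets $B(x_y,\sigma)$ in $k$-volume at most $\omega_k\sigma^k$. Given $S$, the density of $x'$ is therefore at most
$$\frac{\omega_k\sigma^k}{\omega_n\sigma^n\cdot\omega_kr^k}=\frac{(r/\sigma)^{n-k}}{\omega_nr^n},$$
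and it vanishes outside $B(x_y,2r)$. Let $V_y$ be the volume of $R_y\cap B(x_y,2r)$. Since $a_y$ vanishes outside $R_y$, Fubini's theorem gives
$$A_y\le\frac{(r/\sigma)^{n-k}}{\omega_nr^n}\int_{B(x_y,2r)}a_y(x')\,dx'\le\frac{(r/\sigma)^{n-k}}{\omega_nr^n}\,V_y\,a_y^*.$$
Thus $m_y(r)A_y\le a_y^*b_y$, where $b_y=N_y(r)V_y/(\omega_nr^n)$. The regions are disjoint, so
$$\sum_yN_y(r)V_y=\sum_z\ \sum_{y:\,|x_y-x_z|\le r}V_y\le\sum_z\operatorname{vol}B(x_z,3r)=K\omega_n(3r)^n.$$
By the AM–GM inequality, the geometric mean of the $b_y$ is at most $3^n$. By AM–GM and Theorem 3.1, the geometric mean of the $a_y^*$ is at most $K^{-k}$. This proves the first claim.

For the second, use Theorem 3.1 if $K\sigma^{n-k}\le1$. Otherwise take $r=2$, for which $N_y(r)=K$ for all $y$. ∎

## 4 Positive Results without an Ability to Abstain

We now construct classifiers that match both negative results.

### 4.1 Nets of Skew Flats

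The next theorem gives a finite set of matrices whose values at *every* unit vector are well separated and also dense, at the same scale.

**Theorem 4.1.** *For each $d\ge1$ there is $\beta\in(0,1]$ with the following property. For every $\delta\in(0,1]$ there is a finite set $\mathcal M_\delta$ of real $d\times d$ matrices of norm at most $2$ such that:*

1. *(Separation) $s_{\min}(M-M')\ge\beta\delta$ for all distinct $M,M'\in\mathcal M_\delta$.*
2. *(Covering) Whenever $|u|=1$ and $|w|\le1$, some $M\in\mathcal M_\delta$ satisfies $|Mu-w|\le\delta$.*

*In particular, $|\mathcal M_\delta|\ge\delta^{-d}$.*

*Proof.* Lemma A.1 gives a full-rank lattice $\Lambda\subset\mathbb R^{d\times d}$ whose nonzero elements satisfy $|\det M|\ge1$. Let $V$ be its covolume and put $D=d^2$.

For any $g$ with $\det g=1$, the lattice $\Lambda g$ also has covolume $V$. Its nonzero elements again have $|\det|\ge1$, and hence Frobenius norm at least $1$. So all its successive minima are at least $1$. By Minkowski's second theorem their product is at most $2^DV/\omega_D$, and therefore so is the largest. It follows that there is $Q\ge1$, independent of $g$, such that every matrix is within operator-norm distance $Q$ of $\Lambda g$.

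Set $\varepsilon=\delta^{1/d}/Q$ and
$$\mathcal M_\delta=\{M\in\varepsilon\Lambda:\|M\|\le2\}.$$
A difference of two distinct elements has norm at most $4$ and determinant at least $\delta/Q^d$ in absolute value. This proves separation with $\beta=Q^{-d}4^{1-d}$.

For covering, let $h=\delta^{-1}uu^{\mathsf T}+(I-uu^{\mathsf T})$. The matrix $g=\delta^{1/d}h$ has determinant $1$, and $\varepsilon\Lambda h=Q^{-1}\Lambda g$. Hence some $M\in\varepsilon\Lambda$ satisfies
$$\|(M-wu^{\mathsf T})h\|\le1.$$
Applying this matrix to $u$ gives $|Mu-w|\le\delta$. Since $\|h^{-1}\|\le1$, we also have $\|M\|\le|w|+1\le2$, so $M\in\mathcal M_\delta$. The bound on $|\mathcal M_\delta|$ follows from covering by comparing volumes. ∎

To read this geometrically, let $d=n-k\ge k+1$ and write $\hat t=(1,t,0,\dots,0)\in\mathbb R^d$ for $t\in\mathbb R^k$. Each $M$ defines a flat $\{(M\hat t,t):t\in\mathbb R^k\}$ in $\mathbb R^n$. Over each $t$, two of these flats are at least $\beta\delta|\hat t|$ apart, so they are skew. Yet every point of the unit ball is within $2\delta$ of one of them. Thus a skew fibration can be imitated at any single scale, in every dimension $n\ge2k+1$, with constants independent of the scale.

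### 4.2 Optimal Accuracy for Collapsed Classes

Our first application needs only separation.

**Theorem 4.2.** *Suppose the classes are concentrated on disjoint Borel subsets $E_1,\dots,E_K$ of an affine subspace of codimension $2k$. Then some classifier satisfies $a_y(x)\ge cK^{-k}$ for all $y$ and all $x\in E_y$, where $c=c(k)$. Hence*
$$cK^{-k}\le\mathrm{OPT}(\mathcal D)\le K^{-k}.$$

This covers any number of collinear points in dimension $2k+1$. It also covers any $K\le n-2k+1$ points, such as the simplex seen in neural collapse (Papyan et al., 2020).

*Proof.* Say that a list of positive weights $b_1,\dots,b_K$ *fits in* $W$ if there are open operator-norm balls $U_y\subset\mathbb R^{k\times k}$ of radii $b_y^{1/k}$ such that:

- all the $U_y$ lie in one open ball of radius $W^{1/k}$;
- $X-X'$ is invertible whenever $X\in U_y$, $X'\in U_z$ and $y\ne z$.

This property is preserved when all the weights and $W$ are multiplied by one constant, and when weights are decreased.

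Apply Theorem 4.1 with $d=k$ and $\delta=m^{-1/k}$. The open balls of radius $\beta\delta/2$ about $m$ of the matrices have invertible cross-differences and lie in a ball of radius $3$. So, with $C_0=(6/\beta)^k$,
$$m\text{ weights, each at most }b,\text{ fit in }C_0mb.\tag{2}$$

Next suppose that $b_1,\dots,b_K$ fit in $1$, and translate the enclosing ball to the origin. Choose Euclidean coordinates $(w,v,t)$ with $d=k$ so that the data lie in $\{w=0,\ t=0\}$. Give label $y$ to
$$E_y\ \cup\ \{(Xt,v,t):X\in U_y,\ v\in\mathbb R^{n-2k},\ t\ne0\}.$$
These Borel sets are disjoint, because $Xt=X't$ with $t\ne0$ would make $X-X'$ singular. Give the rest of the space label $1$.

If $x\in E_y$ and the slope of $S$ lies in $U_y$, then all of $x+S$ has label $y$. By (1),
$$a_y(x)\ge c\,b_y^{\,k}\qquad(x\in E_y).\tag{3}$$
By (2) we may take every $b_y=1/(C_0K)$. The upper bound is Theorem 3.1. ∎

Some classes may deserve more protection than others. Theorem 3.1 says that every classifier has $a_y^*\le q_y^k$ for some probability vector $q$. We show that this is nearly the only constraint.

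Define the Ackermann hierarchy by $\Phi_1(r)=2r$ and $\Phi_{h+1}(r)=\Phi_h^{(r)}(1)$, where the superscript denotes iteration. Let $\alpha(K)$ be the least $h$ with $\Phi_h(3)>3K$. For example, $\alpha(K)\le4$ for $K\le20000$.

**Theorem 4.3.** *In the setting of Theorem 4.2, for every probability vector $(q_1,\dots,q_K)$ some classifier satisfies $a_y(x)\ge c^{\alpha(K)}q_y^k$ for all $y$ and all $x\in E_y$, where $c=c(k)$.*

*Proof.* Packings can be nested by translation: if $W_1,\dots,W_m$ fit in $W$, and a list $\mathcal L_i$ fits in $W_i$ for each $i$, then the concatenation of the lists fits in $W$. Each level of nesting costs a constant factor, so we keep the depth small by a recursion of the kind used for range queries (Yao, 1982).

We claim that for all integers $h,r\ge1$, a list with total weight at most $1$ and entries in $(1/\Phi_h(r),\,1/r]$ fits in $(3C_0)^h$. For $h=1$ there are fewer than $2r$ entries, and (2) applies.

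Assume the claim for $h$, and consider a list for $h+1$. Put $s_j=\Phi_h^{(j)}(1)$, so that $s_0=1$ and $s_r=\Phi_{h+1}(r)$. Every entry $b$ has $rb\in(1/s_{j+1},\,1/s_j]$ for exactly one $j\in\{0,\dots,r-1\}$, which we call its type.

Start with each entry in its own bin. Repeatedly merge two bins of the same type that each weigh at most $1/(2r)$. At the end, all bins weigh at most $1/r$. At most $r$ of them weigh $1/(2r)$ or less, so there are at most $3r$ bins.

After multiplication by $r$, a bin of type $j$ satisfies the induction hypothesis with parameter $s_j$. Each bin therefore fits in $(3C_0)^h/r$. By (2) and nesting, the whole list fits in $(3C_0)^{h+1}$. This proves the claim.

Apply it with $r=3$ and $h=\alpha(K)$ to the weights $\max\{q_y,1/K\}/3$. These lie in $[1/(3K),1/3]$ and have total at most $2/3$. Divide them by $(3C_0)^h$ and use (3). ∎

### 4.3 Optimal Accuracy for Classes of Positive Radius

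The regions in Theorem 4.2 all touch the subspace that contains the data, so they tolerate no noise. We now give each class a solid tube.

Assume $n\ge2k+1$ and fix $d$ with $k+1\le d\le n-k$. For a parameter $\eta\in(0,1]$, write $\hat t=(1,\eta t,0,\dots,0)\in\mathbb R^d$.

> **Algorithm 1: TubeClassifier$(\delta,\eta,\theta)$**
>
> **Input:** a point $(w,v,t)$, class centers $x_y$, distinct matrices $M_1,\dots,M_K\in\mathcal M_\delta$, and a width $\theta\in(0,1]$.
>
> 1. If $|w-M_y\hat t|<\theta\beta\delta|\hat t|/2$ for some $y$, return $y$.
> 2. Otherwise return the label of the nearest center, breaking ties by index.

By separation, at most one $y$ passes the first test. Say that a matrix $M$ *serves* the class with center $x_y=(w_y,v_y,t_y)$ if $|w_y-M\hat t_y|\le\sigma/2$.

**Lemma 4.4.** *Consider ball data of radius $\sigma$, and suppose $M_y$ serves class $y$ for each $y$. Then Algorithm 1 has*
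$$A_y\ge c\,\delta^{dk}\min\{1,\delta/\sigma\}^d\quad\text{for all }y,$$
*where $c=c(n,k,\eta,\theta)$ and $\delta/0=\infty$. If the balls are disjoint and $\delta\le\sigma/2$, its error on unperturbed examples of each class is at most $C(n)\theta^d$.*

*Proof.* Put $\rho=\theta\beta\delta/4$. Call a point $x=(w,v,t)$ of $B(x_y,\sigma)$ *central* if $|w-M_y\hat t|\le\rho$. Let $X_y$ be the linear part of the affine map $t\mapsto M_y\hat t$, so that $\|X_y\|\le2\eta$.

Suppose $x$ is central and the slope $X$ of $S$ satisfies $\|X-X_y\|<\eta\rho/2$. Since $|t|\le1$, every $(w',v',t')\in x+S$ satisfies
$$|w'-M_y\hat t'|\le\rho+\|X-X_y\|(1+|t'|)<2\rho|\hat t'|.$$
Here we used $|\hat t'|\ge1$ and $1+|t'|\le2|\hat t'|/\eta$. So the whole flat receives label $y$, and (1) gives $a_y(x)\ge c\delta^{dk}$.

If $\sigma=0$, the center is central. Otherwise consider the points with
$$|v-v_y|\le\sigma/10,\qquad|t-t_y|\le\sigma/10,\qquad|w-M_y\hat t|\le\min\{\rho,\sigma/10\}.$$
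They have $|w-w_y|\le\sigma/10+2\sigma/10+\sigma/2$, so they lie in $B(x_y,\sigma)$ and are central. They make up at least a $c\min\{1,\delta/\sigma\}^d$ fraction of the ball. This proves the first claim.

For the second claim, errors on disjoint balls can arise only in step 1. Fix $(v,t)$ with $|t|\le1$. In the $w$-coordinates, the open balls of radius $\beta\delta|\hat t|/2\le\delta$ about the points $M_z\hat t$ are disjoint. Step 1 applies on these balls shrunk by the factor $\theta$.

If a shrunken ball meets $B(w_y,\sigma)$, the original lies in $B(w_y,2\sigma)$. So step 1 applies on $d$-volume at most $\theta^d\omega_d(2\sigma)^d$ of $B(w_y,\sigma)$. Integrating over the $(v,t)$ within $\sigma$ of $(v_y,t_y)$ finishes the proof. ∎

If the representation may place the centers freely, Lemma 4.4 matches Theorem 3.2 at every radius.

**Theorem 4.5.** *Let $n\ge2k+1$. For all $K$ and all $\sigma\in[0,1]$, the supremum of $\mathrm{OPT}(\mathcal D)$ over ball data of radius $\sigma$ is*
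$$\Theta\Big(\frac{K^{-k}}{1+K\sigma^{n-k}}\Big),$$
*with constants depending only on $n$ and $k$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound take $d=n-k$, $\eta=\theta=1$ and $\delta=K^{-1/d}/4$.

Let $e_1$ be the first basis vector. The balls $B(Me_1,\delta)$, $M\in\mathcal M_\delta$, cover $B(0,1/4)$. So at least $(4\delta)^{-d}=K$ matrices have $|Me_1|\le1/2$. Choose distinct $M_1,\dots,M_K$ among them, and put $x_y=(1-\sigma)(M_ye_1,0)$.

Then $B(x_y,\sigma)\subseteq B(0,1)$ and $M_y$ serves class $y$. Lemma 4.4 gives $A_y\ge cK^{-k}\min\{1,(K\sigma^d)^{-1}\}$. ∎

The order $K^{-k}$ therefore survives exactly up to radius of order $K^{-1/(n-k)}$. At $\sigma=1$ all classes have the same distribution, and the optimum is $\Theta(K^{-k-1})$.

When the network is already trained, the centers are prescribed. The covering property then lets us match classes to tubes.

**Definition.** Ball data of radius $\sigma>0$ form an *$(s,L)$-sheet*, where $L\ge1$, if:

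- the centers are at mutual distance at least $\sigma$;
- $K\ge\sigma^{-s}/L$;
- some orthogonal projection $\pi$ of rank $s$ satisfies $|x_y-x_z|\le L|\pi(x_y-x_z)|$ for all $y,z$.

An example is a maximal $10\sigma$-separated set of centers on a fixed patch of an $s$-dimensional Lipschitz graph. For $s=n$ the last condition holds automatically.

**Theorem 4.6.** *Let $n\ge2k+1$ and $k+1\le s\le n$. Every $(s,L)$-sheet satisfies*
$$\mathrm{OPT}(\mathcal D)=\Theta\big(K^{-k-\max\{0,\;1-(n-k)/s\}}\big),$$
*with constants depending only on $n,k,L$. If the balls are disjoint, this order is achieved with natural error at most $\epsilon$ on every class, for any $\epsilon>0$. The constant then also depends on $\epsilon$.*

*Proof.* The projected centers are $\sigma/L$-separated in the unit ball of $\mathbb R^s$, so $K=\Theta(\sigma^{-s})$. Theorem 3.2 now gives the upper bound.

For the lower bound put $d=\min\{s,n-k\}$ and $\eta=1/(4L)$. Rotate so that $\pi$ retains the first $s$ coordinates. Then $\pi(w,v,t)=(w,t^\circ)$, where $t^\circ$ consists of the first $s-d$ coordinates of $t$ and is absent if $s=d$.

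*Each matrix serves few classes.* Suppose a matrix of norm at most $2$ serves two classes, whose centers differ by $\Delta=(\Delta w,\Delta v,\Delta t)$. Then
$$|\Delta w|\le\sigma+2\eta|\Delta t|\le\sigma+\tfrac12|\pi\Delta|\le\sigma+\tfrac12|\Delta w|+\tfrac12|\Delta t^\circ|,$$
so $|\Delta w|\le2\sigma+|\Delta t^\circ|$.

Partition the range of $t^\circ$ into $O(\sigma^{d-s})$ cells of diameter at most $\sigma$. Within one cell, the projections of the served centers are at mutual distance between $\sigma/L$ and $4\sigma$, so there are $O(1)$ of them. Thus each matrix serves at most $N=C_1\sigma^{d-s}$ classes, for a constant $C_1\ge1$ that does not depend on $\delta$.

*Each class is served by many matrices.* Choose $\delta=\sigma N^{-1/d}/8\le\sigma/8$. Every $w\in B(w_y,\sigma/4)$ has $|w|\le1$, and $1\le|\hat t_y|\le2$. Apply covering to $\hat t_y/|\hat t_y|$ and $w/|\hat t_y|$. This gives $M\in\mathcal M_\delta$ with $|M\hat t_y-w|\le2\delta\le\sigma/4$, and any such $M$ serves class $y$. Comparing volumes, at least $(\sigma/(8\delta))^d=N$ matrices serve class $y$.

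By these two bounds, any $j$ classes are together served by at least $j$ matrices. Hall's theorem assigns to each class its own serving matrix. Since $\delta^d=\Theta(\sigma^s)=\Theta(1/K)$, Lemma 4.4 gives
$$A_y\ge c\,\delta^{dk}(\delta/\sigma)^d\ge cK^{-k}\sigma^{s-d}\ge cK^{-k-1+d/s}.$$
Taking $\theta$ small in terms of $\epsilon$ gives the claim about natural error. ∎

### 4.4 Arbitrarily Placed Point Classes

With no assumption on the centers, a random construction comes close to the optimal exponent in high dimension.

**Theorem 4.7.** *Let $n\ge2k+1$. If the classes are point masses at any $K$ distinct points, then $\mathrm{OPT}(\mathcal D)\ge cK^{-k-k^2/(n-2k)}$, where $c=c(n,k)$.*

*Proof.* Give each class an $n\times k$ matrix $G_y$, with all columns independent and uniform in the unit ball. Let $e_{yz}$ be a unit vector along $x_y-x_z$. Call the pair $\{y,z\}$ bad if $s_{\min}[G_y\;G_z\;e_{yz}]\le\delta$.

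By rotation invariance, we may take $e_{yz}$ uniformly random when computing the probability of this event. Shortening a column cannot increase $s_{\min}$. So the probability is at most $\Pr[s_{\min}(H)\le\delta]$, where $H$ has $2k+1$ independent columns uniform in the unit ball.

For a fixed unit vector $u$ we have $\Pr[|Hu|\le\rho]\le C\rho^n$, by conditioning on all columns except the one with the largest coefficient. The unit sphere of $\mathbb R^{2k+1}$ has a $\delta$-net of size $C\delta^{-2k}$, and $\|H\|\le\sqrt{2k+1}$. Hence a pair is bad with probability $p\le C\delta^{n-2k}$.

Each bad event is mutually independent of all but fewer than $2K$ others. By the Lovász local lemma, all can be avoided if $2eKp\le1$. This holds for $\delta=cK^{-1/(n-2k)}$. Fix such a choice of the $G_y$.

Give label $y$ to the union of the flats $x_y+\operatorname{range}(G_y+E)$ with $\|E\|\le\delta/2$. These unions are $\sigma$-compact. They are disjoint, because $[G_y+E\;\;G_z+E'\;\;e_{yz}]$ always has independent columns.

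The protected subspaces include the graph of every linear map from $\operatorname{range}(G_y)$ to its orthogonal complement of norm at most $\delta/(2\sqrt k)$. By (1) with $d=n-k$, we get $A_y\ge c\delta^{k(n-k)}$, which is the stated bound. ∎

### 4.5 A One-Sided Adversary

The negative result of Balcan et al. uses only a random ray. Its $k$-dimensional analogue is an adversary that may add any *nonnegative* combination of $k$ independent uniformly random directions. This also suits their strategic motivation, since the efforts in Kleinberg and Raghavan (2019) are nonnegative. Here no arithmetic is needed and no constant is lost. The proof uses an assignment argument of the kind known from the floodlight problem (see Bose et al., 1997).

**Theorem 4.8.** *Let $n\ge2$, and let the classes be point masses at any $K$ distinct points. Against the one-sided adversary, the optimal worst-class accuracy is exactly $K^{-k}$.*

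*Proof.* The proof of the inequality in Theorem 3.1 uses only the points $x_y+\lambda g_i$ with $\lambda>0$, so it gives the upper bound.

Take $K$ equally spaced unit vectors in a plane, and index them as $u_1,\dots,u_K$ so as to maximize $\sum_y\langle x_y,u_y\rangle$. Swapping two indices shows that $\langle x_y-x_z,u_y-u_z\rangle\ge0$.

Let $C_y$ be the set of $\xi$ with $\langle \xi,u_y\rangle>\langle \xi,u_z\rangle$ for all $z\ne y$. This is a convex cone containing a $1/K$ fraction of all directions. We claim that the sets $x_y+(C_y\cup\{0\})$ are disjoint. A common point $x_y+\xi=x_z+\xi'$ would have $\xi$ or $\xi'$ nonzero, and then
$$\langle x_y-x_z,u_y-u_z\rangle=\langle \xi'-\xi,u_y-u_z\rangle<0,$$
a contradiction.

Give each of these sets its label. Class $y$ is safe when all $k$ directions lie in $C_y$, which has probability $K^{-k}$. ∎

## 5 Discussion and Conclusion

The success probability $1/2$ in the negative result of Balcan et al. can be raised to $1-K^{-k}$. For $n\ge2k+1$, the remaining accuracy $K^{-k}$ cannot be lowered by more than a factor depending on $k$. Since abstention makes collapsed classes almost perfectly robust, the price of giving it up is a factor of order $K^k$, even for the best representation. The dimensions in which skew fibrations exist play no part in this answer.

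Our bounds are sharp in their dependence on $K$ and $\sigma$. The constants are poor, and we make no claim of sharpness for the subspace adversary when $K$ is fixed and $k$ grows. Three further questions remain:

- For the worst placement of point classes, we know only that the exponent lies between $k$ and $k+k^2/(n-2k)$. Topology may still matter there, because our tubes are rigid and cannot be steered through prescribed points.
- Theorem 4.6 does not cover sheets of dimension $s\le k$.
- We do not know whether the inverse Ackermann factor in Theorem 4.3 is necessary.

## Appendix A: The Lattice Needed for Theorem 4.1

The following construction of an order in a cyclic division algebra is classical. We include a proof for completeness.

**Lemma A.1.** *For every $d\ge1$ there is a lattice $\Lambda$ of rank $d^2$ in $\mathbb R^{d\times d}$ such that $\det M$ is a nonzero integer for every nonzero $M\in\Lambda$.*

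*Proof.* For $d=1$ take $\mathbb Z$. For $d\ge2$, use Dirichlet's theorem to choose a prime $q\equiv1\pmod{2d}$ and a prime $\ell$ that is a primitive root modulo $q$.

The real subfield of the $q$-th cyclotomic field is cyclic of degree $(q-1)/2$. It therefore contains a cyclic field $F\subset\mathbb R$ of degree $d$. Let $\gamma$ generate the Galois group of $F$, and let $\mathcal O$ be its ring of integers. The prime $\ell$ is inert in the cyclotomic field, and hence in $F$. So $\mathcal O/\ell\mathcal O$ is a field.

For $a\in\mathcal O$ put $D(a)=\operatorname{diag}(a,\gamma a,\dots,\gamma^{d-1}a)$. Let $P$ be the matrix with $P_{i,i+1}=1$ for $i<d$, $P_{d,1}=\ell$, and all other entries zero. Then $P^d=\ell I$ and $PD(a)P^{-1}=D(\gamma a)$. Define
$$\Lambda=\Big\{\sum_{j=0}^{d-1}D(a_j)P^j:\ a_0,\dots,a_{d-1}\in\mathcal O\Big\}.$$
The matrices $D(a)$ form a full lattice in the diagonal matrices, and the powers $P^0,\dots,P^{d-1}$ occupy the $d$ cyclic diagonals. So $\Lambda$ is a lattice of full rank.

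Applying $\gamma$ to the entries of $M\in\Lambda$ gives $PMP^{-1}$. Thus $\det M$ is an algebraic integer fixed by $\gamma$, and so it lies in $\mathbb Z$.

It remains to show that $M\ne0$ implies $\det M\ne0$. After dividing by a power of $\ell$, we may assume that some $a_j\notin\ell\mathcal O$. Take the least such $j$. Then
$$MP^{-j}=\sum_{i\ge j}D(a_i)P^{i-j}+\sum_{i<j}D(a_i/\ell)P^{d+i-j}$$
belongs to $\Lambda$. Modulo $\ell$ it is upper triangular, with diagonal entries $a_j,\gamma a_j,\dots,\gamma^{d-1}a_j$. All of these are nonzero in the field $\mathcal O/\ell\mathcal O$. Hence $\det(MP^{-j})\ne0$, and so $\det M\ne0$. ∎
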